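\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Approximation Ratio of Greedy Recursive Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Recursive projection fits a $j$-flat to a point set by choosing one direction, projecting it away, and repeating. Ding and Xu obtain candidate directions as means of signed copies of the points, and branch on all of them. We ask what is lost if only the longest signed mean is kept. This rule is the case $\tau=1$ of $L_\tau$ principal component analysis with deflation. For general point sets and every $1\le\tau<\infty$, we prove that its worst-case ratio for $L_\tau$ sense flat fitting lies between $C_\tau^j$ and $11C_\tau^j$, where $C_\tau$ is Franchetti's constant, the norm of the map $f\mapsto f-\E f$ on $L_\tau$. For regular point sets, whose coefficient of variation is at most $\omega$ in every direction, we show that the base $C_1=2$ drops only to $2-2^{-\omega^2+O(\log\omega)}$. The loss is exponential as soon as $\omega$ exceeds the Gaussian value $\sqrt{\pi/2}$, and this threshold is exact. In contrast, on regular point sets the full branching tree contains a $(1+\epsilon)$-approximate flat.
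\end{abstract}

\section{Introduction}

Given a set $P$ of points in $\R^d$, the $L_\tau$ sense flat fitting problem asks for a $j$-flat minimizing the average $\tau$-th power of the distances to $P$. It is the one-cluster case of projective clustering. For $\tau=2$ it can be solved one dimension at a time: take the direction in which $P$ is most spread out, project $P$ onto the orthogonal complement, and recurse. The same procedure makes sense for every $\tau$, and it is widely used with $\tau=1$. In this paper we determine how far from optimal it can be, and how much a regular input helps.

\medskip
\noindent\textbf{Previous results:} Ding and Xu \cite{DX} base a projective clustering algorithm on this kind of recursion. In each round they draw a sample $\mathcal S$ and form the means of all subsets of $\mathcal S\cup-\mathcal S$, a step they call symmetric sampling. One of these means is both far from the center and close to the optimal flat. The second property cannot be tested, so their algorithm tries every mean and builds a tree of height $j$. For points with regular factor $\omega$, they prove that some path in the tree has root mean square error at most $(1+5\sqrt j\,\omega/(1-\sqrt\epsilon))^j$ times the optimum.

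The first property can be tested, and keeping only the longest signed mean gives a method that is well known under other names. It is projection pursuit PCA \cite{LC} with the mean absolute deviation as the scale, also called greedy $L_1$-PCA \cite{K08} or the Grassmann average \cite{HFB}. The $L_\tau$ version appears in \cite{K14}. Much is known about a single round. McCoy and Tropp \cite{MT} show that it is NP-hard and give a constant factor approximation, and Markopoulos {\em et al.} \cite{MKP} solve it exactly in fixed dimension. Less is known about the resulting flat. The survey of Lerman and Maunu \cite{LM} notes the lack of guarantees for such methods and argues informally that errors may add up over the rounds. Analyses of deflation such as \cite{LKBK} concern inexact rounds for $\tau=2$, whereas here every round is exact.

\medskip
\noindent\textbf{Relations with pivoted QR and subspace approximation:} For $\tau=\infty$ each round selects the farthest point, which is QR factorization with column pivoting. Kahan's example \cite{Kah} shows that this can lose an exponential factor. Binev {\em et al.} \cite{BCD} prove that the loss in the maximum distance is $O(2^j)$ and that $2^j$ cannot be improved. For finite $\tau$, other algorithms achieve ratio $1+\epsilon$ \cite{SV,DV}. Our aim is to analyze the greedy recursion, and we do not propose a faster approximation scheme.

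\section{Main Results and Techniques}

Point sets are finite multisets. As in the analysis of \cite{DX}, we fix a center $o$ and consider flats through it. We take $o$ as the origin, so flats are subspaces. In all our lower bounds $P$ is symmetric about $o$, and hence $o$ is its mean.

We write $|\cdot|$ for the Euclidean norm and $\Pi_\F$ for the orthogonal projection onto $\F$. We view $P$ as a probability space with the uniform measure, and put $\|f\|_\tau=(\E|f|^\tau)^{1/\tau}$. For $v\in\R^d$, let $X_v$ be the function $p\mapsto\langle p,v\rangle$. The conjugate exponent of $\tau$ is $\tau'$, and $\psi(x)=|x|^{\tau-1}\sgn x$.

\begin{definition}[Cost and Regularity]
The $L_\tau$ sense cost of a flat $\F$ is $\delta_\tau(\F)=\big(\frac1{|P|}\sum_{p\in P}\dist(p,\F)^\tau\big)^{1/\tau}$. The set $P$ is $\omega$-regular if $\|X_v\|_2\le\omega\|X_v\|_1$ for every $v\in\R^d$.
\end{definition}

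When $o$ is the mean of $P$, this is the notion of regularity in \cite{DX}.

\medskip
\noindent\textbf{Algorithm Greedy-Projection}
\newline\textbf{Input:} A point set $P\subset\R^d$, an integer $1\le j\le d$, and a real $1\le\tau<\infty$.
\newline\textbf{Output:} A $j$-flat $\V_j$.
\begin{enumerate}
\item Let $\V_0=\{o\}$.
\item For $i=1,\dots,j$, choose a unit vector $u_i\in\V_{i-1}^\perp$ maximizing $\|X_{u_i}\|_\tau$, and let $\V_i$ be the span of $\V_{i-1}$ and $u_i$.
\end{enumerate}

A {\em signed mean} of $P$ is a point $\frac1{|P|}\sum_p s_p\,p$ with all $s_p=\pm1$. The analysis of regular sets in \cite{DX} uses means of this form. Exchanging two maxima gives
$$\max_s\Big|\frac1{|P|}\sum_p s_p\,p\Big|=\max_{|u|=1}\|X_u\|_1 .$$
So for $\tau=1$, each round takes the direction of the longest signed mean of the projected points.

\begin{definition}[Worst-Case Ratios]
$R_\tau(j)$ is the least $R$ such that $\delta_\tau(\V_j)\le R\,\delta_\tau(\F)$ for every $d$, every $P\subset\R^d$, every run of Algorithm Greedy-Projection, and every $j$-flat $\F$. $R(j,\omega)$ is the same quantity for $\tau=1$ and $\omega$-regular sets $P$.
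\end{definition}

\subsection{Main Results}

Let $C_1=2$, and for $1<\tau<\infty$ let
\begin{equation}\label{eq-C}
C_\tau=\max_{0\le\alpha\le1}\big(\alpha^{\tau-1}+(1-\alpha)^{\tau-1}\big)^{1/\tau}\big(\alpha^{\tau'-1}+(1-\alpha)^{\tau'-1}\big)^{1/\tau'} .
\end{equation}
For example, $C_2=1$, $C_3\approx1.096$ and $C_4\approx1.212$.

\begin{itemize}
\item {\bf General point sets:} For all $\tau$ and $j$ we have $C_\tau^j\le R_\tau(j)\le11\,C_\tau^j$ (Theorem \ref{the-general}). Thus the loss is exponential for every $\tau\ne2$, and it is known up to an absolute constant.

\item {\bf Regular point sets:} For $K=\lceil\omega^2\rceil\ge8$,
$$\Big(2-\frac{64}{2^{K}}\Big)^j\le R(j,\omega)\le2\Big(2-\frac1{4K^2\,2^{K}}\Big)^j$$
(Theorem \ref{the-regular}). Moreover, $R(j,\omega)$ is exponential in $j$ for every $\omega>\sqrt{\pi/2}$, while for $\omega<\sqrt{\pi/2}$ regular sets have bounded dimension (Theorem \ref{the-threshold}).

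\item {\bf The full tree:} On $\omega$-regular sets, with sample size $O(j\omega^2(j+1/\epsilon))$, the tree of \cite{DX} contains a $(1+\epsilon)$-approximate flat in the $L_2$ sense with constant probability (Theorem \ref{the-tree}).
\end{itemize}

\noindent\textbf{Comparisons with previous results:} We know of no published bound on $R_\tau(j)$ for finite $\tau\neq2$. The theorem of \cite{BCD} can be applied to the convex body with support function $\|X_v\|_\tau$. It then controls the largest remaining spread instead of the cost, and gives base $2$ regardless of $\tau$ and $\omega$. On regular sets, our upper bound shows that a single path has $L_2$ ratio at most $2\omega\cdot2^j$, against $(O(\sqrt j\,\omega))^j$ in \cite{DX}, although this path is computed from all of $P$. Our lower bounds apply to the greedy path only. Indeed, the third result removes the exponential factor from the guarantee for the tree.

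\subsection{Key Techniques}

We follow one linear function on $P$ through the rounds. Each round subtracts a function that is orthogonal, in the sense of Birkhoff and James, to what remains. We call such a sequence a {\em chain}. After a change of measure, a step of a chain is the subtraction of a mean, and this is where $C_\tau$ enters. {\em Gaussian averaging} turns bounds on chains into bounds on flats, and {\em scale separation} turns fast-growing chains into bad point sets.

For $\tau=1$, a step can double the norm only if the new function has support disjoint from the old one. On an $\omega$-regular set, the support of every nonzero linear function has measure at least $1/\omega^2$. After about $\omega^2$ steps the chain must therefore reuse space, but by then the oldest function carries only a $2^{-\omega^2}$ share of the norm. We make this precise in the upper bound, and match it with supports drawn from a renewal process.

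\section{Centering Lemma and Chains}

This section concerns only functions on a finite probability space. Unmarked norms are $L_\tau$ norms.

\subsection{Centering Lemma}

The next result is due to Franchetti \cite{Fra}; see \cite{SS} for this form and for its history.

\begin{lemma}[Centering Lemma \cite{Fra,SS}]\label{lem-center}
For $1\le\tau<\infty$, every real function $f$ on a finite probability space satisfies $\|f-\E f\|\le C_\tau\|f\|$.
\end{lemma}

Two-point spaces show that the constant is sharp. If the points have probabilities $\alpha$ and $\beta=1-\alpha$, then $f-\E f=(f_0-f_1)(\beta,-\alpha)$. This map has rank one, and its norm is $\|(\beta,-\alpha)\|_\tau\,\|(1/\alpha,-1/\beta)\|_{\tau'}$. For $\tau>1$ this is the expression in (\ref{eq-C}), and for $\tau=1$ it is $2\max\{\alpha,\beta\}$.

For $1<\tau<\infty$ we measure the distance of $\tau$ from $2$ by $\nu=1-\min\{\tau-1,\frac1{\tau-1}\}\in[0,1)$.

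\begin{lemma}\label{lem-gap}
$\ln C_\tau\ge\nu^2/10$, and hence $C_\tau^2-1\ge\nu^2/5$ (the proof is in Section \ref{sec-gap}).
\end{lemma}

\subsection{Chains}

\begin{definition}[Chain]
Functions $w_1,\dots,w_{j+1}$, with differences $g_i=w_i-w_{i+1}$, form an $L_\tau$ chain if for each $1\le i\le j$ there is a function $\phi_i$ with
$$\|\phi_i\|_{\tau'}\le1,\qquad \E[\phi_ig_i]=\|g_i\|,\qquad \E[\phi_iw_{i+1}]=0 .$$
We write $b_i=\|w_i\|$.
\end{definition}

Every chain satisfies
\begin{equation}\label{eq-double}
\|g_i\|=\E[\phi_iw_i]\le b_i,\qquad b_{i+1}\le2b_i .
\end{equation}

\begin{lemma}[Chain Lemma]\label{lem-chain}
In every $L_\tau$ chain, $b_{j+1}\le C_\tau^jb_1$ and $\big(\sum_{i=1}^j\|g_i\|^2\big)^{1/2}\le10\,C_\tau^jb_1$.
\end{lemma}
\begin{proof}
For $\tau=1$ both bounds follow from (\ref{eq-double}). Let $\tau>1$, write $C=C_\tau$, and consider a step with $g=g_i\ne0$. By the equality case of H\"older's inequality, $\phi_i$ is a multiple of $\psi(g)$. Hence $\E[\psi(g)w_{i+1}]=0$.

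Give the set $S=\{g\ne0\}$ the probability measure with density proportional to $|g|^\tau$. Under this measure $w_{i+1}/g$ has mean zero, and it differs from $w_i/g$ by the constant $1$. Lemma \ref{lem-center} applied to $w_i/g$ gives
$$\E[|w_{i+1}|^\tau1_S]\le C^\tau\,\E[|w_i|^\tau1_S].$$
Outside $S$ the two functions agree. So $b_{i+1}\le Cb_i$, which proves the first bound.

For the second bound we use the usual semi-inner product $[x,y]=\|x\|^{2-\tau}\E[\psi(x)y]$, with $[0,y]=0$. It is linear in $y$, and $\frac{d}{dt}\|x+ty\|^2=2[x+ty,y]$.

\begin{claim}[1]
$\big|[x,y]-[y,x]\big|\le2\nu\|x\|\|y\|$.
\end{claim}

By homogeneity we may assume $\|x\|=\|y\|=1$. For $0<a\le b$ and $0\le t\le1$, concavity gives $t^a=(t^b)^{a/b}\le t^b+1-a/b$. Thus $|t-t^{\tau-1}|\le\nu$ on $[0,1]$. Taking for $t$ the ratio of the smaller of $|x|,|y|$ to the larger, we get pointwise
$$|\psi(x)y-\psi(y)x|\le\nu\max\{|x|,|y|\}^\tau\le\nu(|x|^\tau+|y|^\tau).$$
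Taking expectations proves the claim.

Since $[g_i,w_{i+1}]=0$, we have $[g_i,w_{i+1}+tg_i]=t\|g_i\|^2$. Also $\|w_{i+1}+tg_i\|\le\max\{b_i,b_{i+1}\}\le C^ib_1$ for $0\le t\le1$. Claim (1) now gives
\begin{align*}
b_i^2-b_{i+1}^2=2\int_0^1[w_{i+1}+tg_i,g_i]\,dt
&\ge\|g_i\|^2-4\nu\|g_i\|C^ib_1\\
&\ge\tfrac12\|g_i\|^2-8\nu^2C^{2i}b_1^2 .
\end{align*}
Summing over $i$ yields $\sum_i\|g_i\|^2\le\big(2+16\nu^2\sum_{i=1}^jC^{2i}\big)b_1^2$. This suffices if $\nu=0$. Otherwise Lemma \ref{lem-gap} gives
$$\nu^2\sum_{i=1}^jC^{2i}=\Big(\nu^2+\frac{\nu^2}{C^2-1}\Big)(C^{2j}-1)\le6(C^{2j}-1),$$
so $\sum_i\|g_i\|^2\le96\,C^{2j}b_1^2$.
\qed
\end{proof}

\section{Gaussian Averaging and Scale Separation}

We now connect chains with Algorithm Greedy-Projection, in both directions.

\subsection{Gaussian Averaging}

Fix a run of the algorithm and put $r_i=\|X_{u_i}\|$. Then $r_1\ge\dots\ge r_j$.

\begin{lemma}\label{lem-run}
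For every $v\in\R^d$, the functions $w_i=X_{v_i}$ with $v_i=\Pi_{\V_{i-1}^\perp}v$, $1\le i\le j+1$, form an $L_\tau$ chain. It has $w_1=X_v$ and $\|g_i\|=r_i|\langle v,u_i\rangle|$.
\end{lemma}
\begin{proof}
We have $g_i=\langle v,u_i\rangle X_{u_i}$. Choose $\phi$ with $\|\phi\|_{\tau'}\le1$ and $\E[\phi X_{u_i}]=r_i$. On $\V_{i-1}^\perp$, the linear form $u\mapsto\E[\phi X_u]$ is at most $\|X_u\|\le r_i|u|$, with equality at $u_i$. Hence it equals $r_i\langle u,u_i\rangle$, and it vanishes at $v_{i+1}$. One of $\pm\phi$ serves as $\phi_i$.
\qed
\end{proof}

We call this the chain of $v$. To pass from single functions to distances, we use the standard device of writing a Euclidean length as a Gaussian moment.

\begin{lemma}\label{lem-average}
Suppose that the chain of every $v\in\R^d$ satisfies $b_{j+1}\le Ab_1$ and $(\sum_i\|g_i\|^2)^{1/2}\le Bb_1$. Then $\delta_\tau(\V_j)\le(A+B)\,\delta_\tau(\F)$ for every $j$-flat $\F$.
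\end{lemma}
\begin{proof}
Write $\V=\V_j$. Let $G$ be a standard Gaussian vector in $\R^d$ and let $c=(\E|G_1|^\tau)^{1/\tau}$. For a $d\times d$ matrix $T$ define
$$N(T)=c^{-1}\big(\E_G\|X_{TG}\|^\tau\big)^{1/\tau}=\Big(\frac1{|P|}\sum_{p\in P}|T^\top p|^\tau\Big)^{1/\tau}.$$
This is a seminorm, and $\delta_\tau(\F)=N(\Pi_{\F^\perp})$. Therefore
$$\delta_\tau(\V)\le N(\Pi_{\V^\perp}\Pi_{\F^\perp})+N(\Pi_{\V^\perp}\Pi_\F).$$
The first hypothesis, applied to $v=\Pi_{\F^\perp}G$, bounds the first term by $A\,\delta_\tau(\F)$.

For the second term, let $S$ be the $j\times j$ matrix of inner products between orthonormal bases of $\V$ and $\F$. The nonzero squared singular values of $\Pi_{\V^\perp}\Pi_\F$ and of $\Pi_\V\Pi_{\F^\perp}$ are the nonzero eigenvalues of $I-S^\top S$ and of $I-SS^\top$, so they coincide. Thus $|\Pi_{\V^\perp}\Pi_\F G|$ and $|\Pi_\V v|$ have the same distribution. Since $\|X_x\|\le r_j|x|$ for $x\in\V^\perp$,
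$$N(\Pi_{\V^\perp}\Pi_\F)\le c^{-1}\big(\E_G(r_j|\Pi_\V v|)^\tau\big)^{1/\tau}.$$
By Lemma \ref{lem-run} and the second hypothesis,
$$r_j|\Pi_\V v|\le\Big(\sum_{i=1}^jr_i^2\langle v,u_i\rangle^2\Big)^{1/2}\le B\|X_v\| .$$
So the second term is at most $B\,\delta_\tau(\F)$.
\qed
\end{proof}

\subsection{Scale Separation}

As in the examples for pivoted QR \cite{Kah,BCD}, we force the order of the greedy choices by giving the coordinates geometrically decreasing scales.

\begin{lemma}\label{lem-scale}
Let $Y=(Y_1,\dots,Y_{j+1})$ be a random vector taking finitely many values, with rational probabilities. Suppose that $Y_1,\dots,Y_j$ never vanish, and that $\E[\psi(Y_i)Y_l]=0$ whenever $i<l$. Let $P\subset\R^{j+1}$ be a point set distributed as
$$\pm(L^jY_1,\;L^{j-1}Y_2,\;\dots,\;Y_{j+1}),$$
where the sign is fair and independent of $Y$. If $L$ is large enough, every run of Algorithm Greedy-Projection has $u_i=\pm e_i$, and so $\delta_\tau(\V_j)=\|Y_{j+1}\|$. For any reals $c_1,\dots,c_j$, some $j$-flat has cost at most $\|Y_{j+1}+\sum_{i\le j}c_iY_i\|$.
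\end{lemma}
\begin{proof}
Choose $H$ such that $|Y|\le H|Y_i|$ everywhere for all $i\le j$, and let $L>H\sqrt\tau$. Suppose that the first $i-1$ choices are as stated. A unit vector in $\V_{i-1}^\perp$ has the form $u=ae_i+v$, with $v$ supported on the coordinates $l>i$. Up to the common sign,
$$X_u=L^{j+1-i}\,Y_i\,(a+Z),\qquad Z=\sum_{l>i}L^{i-l}v_l\,Y_l/Y_i .$$
Here $|Z|\le z:=H|v|/L$. Let $\E'$ denote expectation under the measure with density proportional to $|Y_i|^\tau$. The hypothesis gives $\E'Z=0$. Hence
$$\frac{\|X_u\|^\tau}{\|X_{e_i}\|^\tau}=\E'|a+Z|^\tau\le\frac{|a+z|^\tau+|a-z|^\tau}2\le\big(a^2+\max\{1,\tau-1\}z^2\big)^{\tau/2}.$$
The first inequality is convexity. The second is Jensen's inequality for $\tau\le2$ and Bonami's two-point inequality \cite{Bon} for $\tau>2$. The right side is less than $1$ unless $v=0$, so $u_i=\pm e_i$.

For the last statement, take the hyperplane with normal $(c_1L^{-j},\dots,c_jL^{-1},1)$. This vector has length at least $1$.
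\qed
\end{proof}

\section{Approximation Ratio for General Point Sets}

\subsection{Matching Bounds}

\begin{theorem}\label{the-general}
For every $1\le\tau<\infty$ and every $j\ge1$, $C_\tau^j\le R_\tau(j)\le11\,C_\tau^j$. The lower bound holds in dimension $j+1$ and does not depend on how ties are broken.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas \ref{lem-chain}, \ref{lem-run} and \ref{lem-average}.

For the lower bound, fix $0<C<C_\tau$. By the calculation after Lemma \ref{lem-center} and continuity, there are a two-point space with positive rational probabilities and a nowhere vanishing function $f$ on it such that $h=f-\E f$ satisfies $\|h\|\ge C\|f\|$. Then $h$ does not vanish either. Let $x_1,\dots,x_j$ be independent points of this space, and set
$$Y_i=\prod_{l<i}h(x_l)\prod_{l>i}f(x_l)\quad(1\le i\le j),\qquad Y_{j+1}=\prod_{l=1}^jh(x_l).$$
The function $Y_i$ does not depend on $x_i$. Every later $Y_l$ is the mean zero factor $h(x_i)$ times a function of the other variables. Hence $\E[\psi(Y_i)Y_l]=0$ for $i<l$. Replacing the factors $h$ by $f$ one at a time gives
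$$Y_{j+1}+(\E f)\sum_{i=1}^jY_i=\prod_{l=1}^jf(x_l).$$
By Lemma \ref{lem-scale}, there is a point set on which the algorithm has cost $\|h\|^j$, while some $j$-flat has cost at most $\|f\|^j$. So $R_\tau(j)\ge C^j$.
\qed
\end{proof}

\subsection{Extensions}

\noindent\textbf{Approximate rounds:} Suppose that $\|X_{u_i}\|$ is only at least $\theta$ times the maximum, but that $u_i$ is stationary. By this we mean that some $\phi$ with $\|\phi\|_{\tau'}\le1$ has $\E[\phi X_u]=r_i\langle u,u_i\rangle$ on $\V_{i-1}^\perp$. For $\tau=1$, the fixed points of the iteration in \cite{K08} have this property. Lemma \ref{lem-run} still holds, and $\|X_x\|\le\theta^{-1}(\min_ir_i)|x|$ on $\V_j^\perp$. So Lemma \ref{lem-average} holds with $A+B/\theta$, and the base of the exponential is unchanged.

\medskip
\noindent\textbf{Sampled rounds:} For a fixed $P$, the norms $\|X_u\|$ on a growing uniform sample converge to those on $P$, uniformly over unit vectors. The maximizers in Lemma \ref{lem-scale} are unique up to sign. Hence our lower bounds are also approached, with probability tending to $1$, when each round uses a large uniform sample.

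\section{Approximation Ratio for Regular Point Sets}

In this section $\tau=1$. Let $P$ be $\omega$-regular and let $f_1,f_2,\dots$ be an orthonormal basis of $\F^\perp$. Since the length of an average is at most the average length,
$$\delta_1(\F)^2\le\delta_2(\F)^2=\sum_a\|X_{f_a}\|_2^2\le\omega^2\sum_a\|X_{f_a}\|_1^2\le\omega^2\delta_1(\F)^2 .$$
So the two theorems below also hold, up to a factor $\omega$, when the output is judged by the $L_2$ cost used in \cite{DX}.

\begin{theorem}\label{the-regular}
Let $\omega\ge1$ and $K=\lceil\omega^2\rceil$. Then $R(j,\omega)\le2\big(2-2^{-K}/(4K^2)\big)^j$. If $K\ge8$, then $R(j,\omega)\ge(2-2^{6-K})^j$.
\end{theorem}

\begin{theorem}\label{the-threshold}
If $\omega>\sqrt{\pi/2}$, then $R(j,\omega)\ge\big(1+(1-\frac\pi{2\omega^2})^2\big)^{j/2}$. If $\omega<\sqrt{\pi/2}$, then every $\omega$-regular set spans at most $d_0(\omega)$ dimensions, and $\delta_1(\V_j)=0$ for $j\ge d_0(\omega)$.
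\end{theorem}

The proofs rest on three lemmas, one for the upper bound and two for the lower bounds.

\subsection{Overlap Lemma}

\begin{lemma}[Overlap Lemma]\label{lem-overlap}
Let $w_1,\dots,w_{K+1}$ be an $L_1$ chain, and put $g_0=-w_1$. If $\|g_i\|_2\le\sqrt K\|g_i\|_1$ for $0\le i\le K$, then $b_{K+1}\le\big(2^K-\frac1{8K}\big)b_1$.
\end{lemma}
\begin{proof}
Define the functions $m_i=\min\{|w_i|,|g_i|\}$ for $1\le i\le K$, and $m=\sum_im_i$. We have $|\phi_i|\le1$ everywhere, and $\phi_i=\sgn g_i$ wherever $g_i\ne0$. It follows that, pointwise,
$$|w_{i+1}|+\phi_iw_{i+1}\le2(|w_i|-m_i).$$
Indeed, where $g_i\ne0$ the left side is $2\max\{\phi_iw_i-|g_i|,0\}$, and elsewhere it is at most $2|w_i|$. Taking expectations gives $b_{i+1}\le2b_i-2\E m_i$, and so
\begin{equation}\label{eq-overlap}
b_{K+1}\le2^Kb_1-2\E m .
\end{equation}

\begin{claim}[2]
At every point, $\min\{|g_l|,|g_i|\}\le2m$ for all $0\le l<i\le K$.
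\end{claim}

For $1\le t<i$ we have $|w_{t+1}|\ge|w_t|+|g_t|-2m_t$. Adding these inequalities gives $\sum_{t=0}^{i-1}|g_t|\le|w_i|+2\sum_{t=1}^{i-1}m_t$. Hence $\min\{|g_l|,|g_i|\}\le m_i+2\sum_{t=1}^{i-1}m_t$, which proves the claim.

Split the space into $K+1$ parts according to which of $|g_0|,\dots,|g_K|$ is largest, breaking ties arbitrarily. For some $l$, the part belonging to $g_l$ has measure at most $1/(K+1)$. Outside this part $|g_l|\le2m$ by Claim (2). The Cauchy--Schwarz inequality gives
$$\|g_l\|_1\le\frac{\|g_l\|_2}{\sqrt{K+1}}+2\E m\le\sqrt{\frac K{K+1}}\,\|g_l\|_1+2\E m ,$$
and therefore $2\E m\ge\|g_l\|_1/(4K)$.

If $\|g_l\|_1\ge b_1/2$, the lemma follows from (\ref{eq-overlap}). Otherwise $l\ge1$. By (\ref{eq-double}) we have $\|g_i\|_1\le2^{i-1}b_1$ for $i\ge1$, so
$$b_{K+1}\le\sum_{i=0}^K\|g_i\|_1\le\big(2^K-2^{l-1}+\tfrac12\big)b_1\le\big(2^K-\tfrac12\big)b_1 .$$
This finishes both cases.
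\qed
\end{proof}

\subsection{Free Signs and Renewal Supports}

At a point where a coordinate is zero, an arbitrarily small perturbation decides which sign the point receives in the longest signed mean. The next lemma uses these free signs to reinforce the error made in earlier rounds.

\begin{lemma}\label{lem-free}
Let $\xi_0,\dots,\xi_j$ be square integrable random variables, none of them almost surely zero, whose joint distribution is unchanged when any one of them is negated. Suppose that every linear combination $f$ of them satisfies $\|f\|_2\le\omega_0\|f\|_1$. Define
$$w_1=\xi_0,\qquad w_{i+1}=w_i-c_i\xi_i,\qquad c_i=\frac{\E\big[|w_i|\,1_{\{\xi_i=0\}}\big]}{\E|\xi_i|}\qquad(1\le i\le j).$$
Then $R(j,\omega)\ge\|w_{j+1}\|_1/\|w_1\|_1$ for every $\omega>\omega_0$.
\end{lemma}
\begin{proof}
Let $s_i=\sgn\xi_i$ where $\xi_i\ne0$. Elsewhere let $s_i=1$ if $w_i\ge0$ and $s_i=-1$ if $w_i<0$. Then $s_i$ depends only on $\xi_0,\dots,\xi_i$, so $\E[s_i\xi_l]=0$ for $l>i$ by symmetry. Symmetry in $\xi_i$ gives $\E[s_iw_i]=c_i\E|\xi_i|$. Hence $\E[s_iw_{i+1}]=0$, and so $\E[s_iw_{j+1}]=0$.

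Put $Y=(\xi_1,\dots,\xi_j,w_{j+1})$. We have shown that
\begin{equation}\label{eq-signs}
s_iY_i=|Y_i|,\qquad\E[s_iY_l]=0\qquad(1\le i<l\le j+1).
\end{equation}

\begin{claim}[3]
There are random vectors $Y^{(n)}$ satisfying the hypotheses of Lemma \ref{lem-scale} for $\tau=1$, such that $\|\langle Y^{(n)},x\rangle\|_q\to\|\langle Y,x\rangle\|_q$ uniformly over unit vectors $x$, for $q=1,2$ (the proof is in Section \ref{sec-claim}).
\end{claim}

The variables $\xi_i$ are orthogonal and nonzero, and the coordinates of $Y$ form another basis of their span. So $\|\langle Y,x\rangle\|_1$ is bounded away from zero on the unit sphere. For large $n$, the distribution of $Y^{(n)}$ is therefore $\omega$-regular. Scaling the coordinates and symmetrizing preserve regularity. Since $w_1=Y_{j+1}+\sum_ic_iY_i$, Lemma \ref{lem-scale} gives lower bounds on $R(j,\omega)$ that tend to $\|w_{j+1}\|_1/\|w_1\|_1$.
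\qed
\end{proof}

We next choose variables that have disjoint supports when their indices are close. Fix an integer $M\ge5$. Take the stationary renewal process on the integers whose gaps are independent and uniform on $\{M,\dots,M+4\}$, and let $A_i$ be the event that $i$ is a renewal time. With $a=1/(M+2)$, the reciprocal of the mean gap,
\begin{equation}\label{eq-renewal}
\Pr(A_i)=a,\quad A_i\cap A_l=\emptyset\ \text{ if }0<|i-l|<M,\quad\Pr(A_i\cap A_l)\le\frac a5\ \text{ if }i\ne l .
\end{equation}
To see the last bound, let $i<l$ and condition on $A_i$. At most one of the five times $l-M-4,\dots,l-M$ is a renewal. From such a renewal at or after time $i$, the next gap ends at $l$ with probability $1/5$.

\begin{lemma}\label{lem-renewal}
Let $\xi_i=\sigma_i1_{A_i}$, where the $\sigma_i$ are fair signs, independent of each other and of the process. Every linear combination $f$ of $\xi_0,\dots,\xi_j$ satisfies $\|f\|_2\le\sqrt{M+2}\,\|f\|_1$.
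\end{lemma}
\begin{proof}
Let $f=\sum_ix_i\xi_i$ with $|x|=1$. Then $\|f\|_2=\sqrt a$, so we must show that $\|f\|_1\ge a$. Put $S=\sum_ix_i^21_{A_i}$ and $t=\max_i|x_i|$. Szarek's inequality \cite{Sza} states that $\E|\sum_iy_i\sigma_i|\ge|y|/\sqrt2$ for all $y$. Thus, given the process, the mean of $|f|$ is at least $\sqrt{S/2}$.

Suppose first that $t^2\le3/10$. By (\ref{eq-renewal}), $\E[S\mid A_i]\le t^2+1/5\le1/2$. Jensen's inequality gives
$$\E\sqrt S=\sum_{i:\,x_i\ne0}x_i^2\,a\,\E[S^{-1/2}\mid A_i]\ge\sqrt2\,a ,$$
so $\|f\|_1\ge a$.

Now let $t=|x_k|>\sqrt{3/10}$. On $A_k$, the conditional mean of $|f|$ is at least $t$. Outside $A_k$, $\sqrt S$ is the length of the vector $(x_i1_{A_i\setminus A_k})_{i\ne k}$. By (\ref{eq-renewal}), the expectation of this vector has length at least $\frac45a\sqrt{1-t^2}$. Therefore
$$\|f\|_1\ge a\Big(t+\frac{2\sqrt2}5\sqrt{1-t^2}\Big).$$
The bracket is concave in $t$, exceeds $1.02$ at $t=\sqrt{3/10}$, and equals $1$ at $t=1$. So it is at least $1$ in between.
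\qed
\end{proof}

\subsection{Proofs of the Two Theorems}

\begin{proof}[\textbf{of Theorem \ref{the-regular}}]
Let $x=2^{-K}/(8K)\le1/16$ and $\rho=2(1-x/K)=2-2^{-K}/(4K^2)\ge15/8$. Bernoulli's inequality gives $\rho^r\ge2^r(1-x)$ for $0\le r\le K$.

The chain of any $v$ consists of linear functions on $P$, so Lemma \ref{lem-overlap} applies to any $K$ consecutive steps. These steps multiply the norm by at most $2^K(1-x)\le\rho^K$. Any $r<K$ remaining steps multiply it by at most $2^r\le\frac{16}{15}\rho^r$. Hence $b_{i+1}\le\frac{16}{15}\rho^ib_1$ for all $i\ge0$. Since $\|g_i\|_1\le b_i$, Lemma \ref{lem-average} gives
$$R(j,\omega)\le\frac{16}{15}\Big(1+\frac1{\sqrt{\rho^2-1}}\Big)\rho^j\le2\rho^j .$$

For the lower bound let $M=K-3\ge5$, so that $\sqrt{M+2}<\omega$. Apply Lemma \ref{lem-free} to the variables of Lemma \ref{lem-renewal}. Write $b_i=\|w_i\|_1$, and set $w_i=0$ for $i\le0$. Averaging over $\sigma_i$ shows that $A_i$ contributes at least $c_ia$ to $b_{i+1}$. Thus
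$$b_{i+1}\ge\E[|w_i|1_{A_i^c}]+c_ia=2\,\E[|w_i|1_{A_i^c}] .$$
On $A_i$ the variables $\xi_l$ with $i-M<l<i$ vanish, so $w_i=w_{i-M+1}$ there. It follows that
$$b_{i+1}\ge2b_i-2b_{i-M+1}.$$
Let $\lambda=2-2^{3-M}$. For $M\ge5$ we have $\lambda^{M-1}\ge2^{M-1}\big(1-(M-1)2^{2-M}\big)\ge2^{M-2}$. If $b_{l+1}\ge\lambda b_l$ for all $l<i$, then $b_{i-M+1}\le2^{2-M}b_i$, and so $b_{i+1}\ge\lambda b_i$. By induction $b_{j+1}\ge\lambda^jb_1$, where $\lambda=2-2^{6-K}$.
\qed
\end{proof}

\begin{proof}[\textbf{of Theorem \ref{the-threshold}}]
Let $\omega>\sqrt{\pi/2}$ and $0<\kappa<1-\frac\pi{2\omega^2}$. Take $\xi_i=G_iB_i$, where the $G_i$ are standard Gaussians, the $B_i\in\{0,1\}$ vanish with probability $\kappa$, and all are independent. For $f=\sum_ix_i\xi_i$,
$$\|f\|_2=\sqrt{1-\kappa}\,|x|,\qquad\|f\|_1=\sqrt{2/\pi}\;\E\big|(x_iB_i)_i\big|\ge\sqrt{2/\pi}\,(1-\kappa)|x| .$$
So $\|f\|_2\le\omega_0\|f\|_1$ with $\omega_0=\sqrt{\pi/(2(1-\kappa))}<\omega$, and equality holds for $f=\xi_i$. In Lemma \ref{lem-free}, independence gives $\|c_i\xi_i\|_1=\kappa\|w_i\|_1$. Hence $\|c_i\xi_i\|_2=\kappa\omega_0\|w_i\|_1\ge\kappa\|w_i\|_2$, and by orthogonality $\|w_{i+1}\|_2^2\ge(1+\kappa^2)\|w_i\|_2^2$. Therefore
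$$\|w_{j+1}\|_1\ge\|w_{j+1}\|_2/\omega_0\ge(1+\kappa^2)^{j/2}\|w_1\|_1 .$$
Letting $\kappa$ increase to $1-\frac\pi{2\omega^2}$ proves the first statement.

For the second, let an $\omega$-regular set span $\R^d$. Invertible linear maps preserve regularity, so we may assume that $\E[pp^\top]=I$. Averaging over a uniformly random unit vector $u$ gives
$$1/\omega\le\E_u\|X_u\|_1=\E|p|\cdot\E|\langle u,e_1\rangle|\le\sqrt d\;\E|\langle u,e_1\rangle| .$$
The right side tends to $\sqrt{2/\pi}$ as $d\to\infty$. So $d$ is bounded when $\omega<\sqrt{\pi/2}$. Finally, the algorithm chooses its directions inside the span of $P$ until that span is exhausted.
\qed
\end{proof}

We do not settle the endpoint $\omega=\sqrt{\pi/2}$, or the effect of regularity on the greedy rule for $\tau\ne1,2$.

\section{The Best Path for Regular Point Sets}

We now return to Algorithm Recursive-Projection of \cite{DX}, with the center $o$ kept fixed. A node projects $P$ orthogonally to the directions on its path from the root, and draws a fresh sample $Q$ of $m$ independent uniform points from the projection. It has one child for the mean of each subset of $Q\cup-Q$. The proof below combines Maurey's empirical method \cite{Pis} with the usual error formula for a sketched subspace \cite{HMT}.

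\begin{theorem}\label{the-tree}
Let $P$ be $\omega$-regular and span at least $j$ dimensions. Let $\F_{opt}$ be its optimal $j$-flat in the $L_2$ sense, and let $m\ge16j\omega^2\max\{j,1/\epsilon\}$. With probability at least $1/2$, some root-to-leaf path spans a $j$-flat $\V$ with $\delta_2(\V)^2\le(1+\epsilon)\,\delta_2(\F_{opt})^2$.
\end{theorem}
\begin{proof}
Work in the span of $P$, in coordinates where $\Sigma=\E[pp^\top]$ is diagonal with nonincreasing entries. Let $\Sigma_2$ be its block after the first $j$ coordinates, so that $\delta_2(\F_{opt})^2=\operatorname{tr}\Sigma_2$. Put $q=\Sigma^{-1/2}p$. The convex set $\{\E[\phi q]:|\phi|\le1\}$ has support function $\E|\langle q,v\rangle|\ge|v|/\omega$. Hence for each $i\le j$ there is $\phi_i:P\to[-1,1]$ with $\E[\phi_iq]=e_i/\omega$.

We choose a path at random. Suppose that the sample in round $i$ consists of the projections of $p_1,\dots,p_m$. Draw independent signs $s_k$ with means $\phi_i(p_k)$, and let $z_i=\frac1m\sum_ks_kp_k$. The projection of $z_i$ is the mean of a subset of $Q\cup-Q$, and we move to that child. If $z_1,\dots,z_j$ are linearly independent, the path spans $\V=\operatorname{span}\{z_1,\dots,z_j\}$.

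Every coordinate of $\omega\Sigma^{-1/2}z_i-e_i$ has mean zero and variance at most $\omega^2/m$. Form the matrix with these $j$ vectors as columns. Let $D_1$ consist of its first $j$ rows and $D_2$ of the others. Then
$$\E\|D_1\|_F^2\le\frac{j^2\omega^2}m\le\frac1{16},\qquad\E\|\Sigma_2^{1/2}D_2\|_F^2\le\frac{j\omega^2}m\operatorname{tr}\Sigma_2\le\frac\epsilon{16}\operatorname{tr}\Sigma_2 .$$
By Markov's inequality, with probability at least $1/2$ both $\|D_1\|_F\le\frac12$ and $\|\Sigma_2^{1/2}D_2\|_F^2\le\frac\epsilon4\operatorname{tr}\Sigma_2$ hold. In this event $(I+D_1)^{-1}$ exists and has operator norm at most $2$, and the $z_i$ are linearly independent.

Split $q=(q',q'')$ after the first $j$ coordinates. The point $\omega[z_1\cdots z_j](I+D_1)^{-1}q'$ of $\V$ agrees with $p$ in the first $j$ coordinates. In the others the difference is $\Sigma_2^{1/2}\big(q''-D_2(I+D_1)^{-1}q'\big)$. Since $\E[qq^\top]=I$,
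$$\delta_2(\V)^2\le\operatorname{tr}\Sigma_2+\|\Sigma_2^{1/2}D_2(I+D_1)^{-1}\|_F^2\le(1+\epsilon)\operatorname{tr}\Sigma_2 ,$$
as required.
\qed
\end{proof}

\section{Proof of Lemma \ref{lem-gap}}\label{sec-gap}
\begin{proof}
Both $C_\tau$ and $\nu$ are unchanged when $\tau$ is replaced by $\tau'$. So let $\tau\le2$, which gives $\nu=2-\tau$. Take $\alpha=1/(1+e^2)$ and $\Lambda(s)=\ln(\alpha^s+(1-\alpha)^s)$. Then $\Lambda(1)=0$ and $\Lambda''(s)=1/\cosh^2s$, which is positive everywhere and at least $0.4$ on $[0,1]$. Hence
$$\Lambda(\tau-1)\ge\Lambda'(1)(\tau-2)+0.2\,\nu^2,\qquad\Lambda(\tau'-1)\ge\Lambda'(1)(\tau'-2).$$
Since $\frac{\tau-2}\tau+\frac{\tau'-2}{\tau'}=0$, formula (\ref{eq-C}) gives
$$\ln C_\tau\ge\frac{\Lambda(\tau-1)}\tau+\frac{\Lambda(\tau'-1)}{\tau'}\ge\frac{0.2\,\nu^2}\tau\ge\frac{\nu^2}{10}.$$
The second bound follows from $C_\tau^2-1\ge2\ln C_\tau$.
\qed
\end{proof}

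\section{Proof of Claim 3 in Lemma \ref{lem-free}}\label{sec-claim}
\begin{proof}
Choose $s_{j+1}\in\{\pm1\}$ with $s_{j+1}Y_{j+1}=|Y_{j+1}|$. Replace each $Y_i$ by
$$s_i\Big(\frac1n+\min\Big\{n,\frac{\lfloor n|Y_i|\rfloor}n\Big\}\Big).$$
This variable has sign $s_i$, takes finitely many nonzero rational values, and tends to $Y_i$ in $L_2$. Round the probabilities of the resulting vector to rationals, finely enough that the $L_1$ and $L_2$ norms of all unit linear forms, and the expectations below, change by at most $1/n$. Call the new distribution $\mu$. By (\ref{eq-signs}), the rational numbers
$$\eta_{il}=\E_\mu[\sgn(y_i)\,y_l]\quad(i<l),\qquad\eta=\sum_{i<l}|\eta_{il}|$$
tend to $0$ as $n\to\infty$.

If $\eta=0$, let $Y^{(n)}$ have distribution $\mu$. Otherwise let $\mu'$ be the distribution on $\{\pm1\}^{j+1}$ whose density with respect to the uniform one is $1-\eta^{-1}\sum_{i<l}\eta_{il}y_iy_l\ge0$. It satisfies $\E_{\mu'}[\sgn(y_i)y_l]=-\eta_{il}/\eta$. Let $Y^{(n)}$ have distribution $(\mu+\eta\mu')/(1+\eta)$. Its probabilities are rational, its coordinates never vanish, and $\E[\sgn(Y^{(n)}_i)Y^{(n)}_l]=0$ for $i<l$. Since $\mu'$ is supported on a fixed finite set and its weight tends to $0$, the norms converge as claimed.
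\qed
\end{proof}

\end{document}
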